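# A SHARP TRACTABILITY THRESHOLD IN ARCWISE CONNECTED SET-VALUED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when cone-arcwise connectedness makes a constrained set-valued optimization problem tractable. The problems considered are finite dimensional, with compact cone-convex values and a known Slater point. The objective and constraint maps are jointly cone-arcwise connected along unknown $\theta$-Hölder arcs, and their support functions are smooth of order $s\ge1$. If $\theta\min\{s,4\}>1$, a feasible and globally $\varepsilon$-optimal point can be found in randomized time polynomial in the dimensions, the constants of the problem and $1/\varepsilon$. Otherwise this is impossible, unless NP = RP. For smooth data the threshold is thus $\theta=1/4$. Above it, a third order multiplier rule characterizes the weak minimizers interior to the set of arcwise connectedness. At it, even the minimization of an arcwise connected quartic polynomial is NP-hard.

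2020 *Mathematics subject classification*: primary 49J53, 90C26, 90C60.

Keywords and phrases: set-valued optimization, cone-arcwise connectedness, Hölder arcs, optimality, computational complexity.

## 1. Introduction

Set-valued optimization problems arise whenever a decision determines a set of outcomes rather than a single one, and they are seldom convex. Much of their theory is therefore a search for conditions, weaker than convexity, under which local information still decides global optimality. Such a condition is useful to the extent that it allows a global solution to be recognized and found.

Jahn and Rauh [11] and Götz and Jahn [10] obtained optimality conditions for cone-convex maps by means of the contingent epiderivative, and Sach and Craven [17] worked with invex maps. Lalitha, Dutta and Govil [13] carried the arcwise connectedness of Avriel [3] over to set-valued maps. Here the convexity inclusion need only hold along some continuous arc between each pair of points. Their sufficiency theorem is of first order and needs the arcs to be differentiable at their initial points. The arcs in all three of their examples, however, involve square roots and are in general only $1/2$-Hölder. This raises the question of how rough the arcs may be before the property stops being useful.

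Known algorithms cover only part of this range. Fatkhullin, He and Hu [6] and Fatkhullin, He, Lan and Wolf [7] solve globally those problems which become convex under an unknown change of variables with Lipschitz inverse. Such problems have Lipschitz arcs. For unconstrained scalar problems, Nesterov and Polyak [16] and Ge, Huang, Jin and Yuan [8] find second order stationary points. Anandkumar and Ge [2] find third order stationary points and show that finding fourth order ones is NP-hard. Murty and Kabadi [14] showed that testing local minimality is hard for quartic polynomials, and already for quadratics under linear constraints (see also Ahmadi and Zhang [1]). These hardness results impose no generalized convexity on their instances.

We answer the question in terms of the Hölder exponent $\theta$ of the arcs and the order of smoothness $s$ of the support functions of the data. We work in finite dimensions, with compact cone-convex values and a known Slater point. Assuming NP $\ne$ RP, approximate global solutions can be computed in randomized polynomial time exactly when

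$$\theta\min\{s,4\}>1 .$$

The time is measured against the dimensions, the constants in the hypotheses and the reciprocal of the accuracy. The arcs are not known to the algorithm, the cones need not be polyhedral, and the number of constraints is not fixed.

Section 2 contains the definitions and the model of computation. In Section 3 we give a necessary and sufficient multiplier rule for smooth data and $\theta>1/4$. The algorithm is constructed in Section 4. In Section 5 we prove an unconditional exponential lower bound for $\theta s\le1$, and NP-hardness for $\theta\le1/4$. We also show that the constraints must share the arcs: if only a smooth objective is arcwise connected on a feasible cube, the threshold is $1/2$.

## 2. Preliminaries

Let $X=\mathbb R^n$, $Y$ and $Z$ be Euclidean spaces, with norms $|\cdot|$. Let $C\subseteq Y$ and $D\subseteq Z$ be pointed closed convex cones with nonempty interiors, and let $C^*$, $D^*$ be their dual cones. Throughout, $F:X\to2^Y$ and $G:X\to2^Z$ have nonempty compact values which are *cone-convex*, that is, the sets $F(x)+C$ and $G(x)+D$ are convex. Single valued maps are included. We write $(F,G)(x)=F(x)\times G(x)$ and study the problem

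$$\text{(P)}\qquad \text{W Min }F(x)\quad\text{subject to}\quad G(x)\cap(-D)\neq\emptyset .$$

Its feasible set is denoted by $A$. A triple $(x^*,y^*,z^*)$ with $y^*\in F(x^*)$ and $z^*\in G(x^*)\cap(-D)$ is a *weak minimizer* if $(y^*-F(A))\cap\operatorname{int}C=\emptyset$.

Fix $e_Y\in\operatorname{int}C$ and $e_Z\in\operatorname{int}D$. Put

$$\Lambda_C=\{\varphi\in C^*:\varphi(e_Y)=1\},\qquad \sigma_F(x,\varphi)=\min_{y\in F(x)}\varphi(y),$$

and define $\Lambda_D$ and $\sigma_G$ in the same way. The *support functions* $\sigma_F$, $\sigma_G$ are concave and continuous in their second argument. Let

$$a(x)=\max_{\varphi\in\Lambda_C}\sigma_F(x,\varphi),\qquad b(x)=\max_{\psi\in\Lambda_D}\sigma_G(x,\psi).$$

By separation, $a(x)$ is the least $t$ with $te_Y\in F(x)+C$, which is the scalarization of Gerth and Weidner [9]. The same holds for $b$, so that $A=\{x:b(x)\le0\}$. A point with $b(x)<0$ is a *Slater point*.

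An *$\varepsilon$-solution* of (P) is a point $x\in A$ with $a(x)\le\inf_Aa+\varepsilon$. For such a point, each $y$ in the nonempty set $F(x)\cap(a(x)e_Y-C)$ satisfies

$$(y-\varepsilon e_Y-F(A))\cap\operatorname{int}C=\emptyset .$$

Other parts of the weakly minimal set are targeted by translating $F$.

The following is [13, Definition 4.1] with a prescribed modulus of continuity.

DEFINITION 2.1. Let $0<\theta\le1$. The map $(F,G)$ is *$(\theta,M)$-arcwise connected* on $S\subseteq X$ if any $x,x'\in S$ are joined by an arc $H=H_{x,x'}:[0,1]\to S$, with $H(0)=x$ and $H(1)=x'$, such that for all $\alpha,\beta\in[0,1]$

$$|H(\alpha)-H(\beta)|\le M|\alpha-\beta|^\theta,$$

$$(1-\alpha)(F,G)(x)+\alpha(F,G)(x')\subseteq(F,G)(H(\alpha))+C\times D .$$

The same term is used for a real function, with the cone $\mathbb R_+$.

The property is preserved when $\theta$ decreases. It implies that

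$$g(H_{x,x'}(\alpha))\le(1-\alpha)g(x)+\alpha g(x')\tag{1}$$

whenever $g$ is $\sigma_F(\cdot,\varphi)$ with $\varphi\in C^*$, or $\sigma_G(\cdot,\psi)$ with $\psi\in D^*$, or $a$, or $b$. In particular, arcs between feasible points are feasible.

DEFINITION 2.2. Let $s=k+\gamma\ge1$, where $k$ is an integer and $0<\gamma\le1$. A real function is *$(s,M)$-smooth* on an open ball if its derivatives of orders $0,\dots,k$ have norm at most $M$ there and its $k$-th derivative is $\gamma$-Hölder with constant $M$. The map $(F,G)$ is *$(s,M)$-smooth* if all the functions $\sigma_F(\cdot,\varphi)$, $\varphi\in\Lambda_C$, and $\sigma_G(\cdot,\psi)$, $\psi\in\Lambda_D$, are $(s,M)$-smooth on every open unit ball centred in $A$.

Thus $s=1$ describes Lipschitz data. No smoothness in $\varphi$ or $\psi$ is required. For instance, $F(x)=f(x)+\sum_jg_j(x)K_j$ has smooth support functions when $f$ and the $g_j\ge0$ are smooth and the $K_j$ are arbitrary compact convex sets.

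EXAMPLE 2.1. Let $(F,G)=(F_0,G_0)\circ c$, where $(F_0,G_0)$ is a $(C\times D)$-convex map and $c$ is a bijection of $S$ onto a bounded convex set with $\theta$-Hölder inverse. The preimages of segments satisfy Definition 2.1. The case $\theta=1$ is the hidden convexity of [6, 7]. Squaring nonnegative coordinates gives $\theta=1/2$ and the arcs of [13, Examples 4.1 and 4.3]. Cubing the coordinates gives $\theta=1/3$. An instance is $\sum_i(x_i^3-1)^2$, whose gradient and Hessian both vanish at the nonoptimal point $0$.

EXAMPLE 2.2. Let $S$ be the Frobenius unit ball of $k\times(k+1)$ matrices and let $(F,G)(x)=(F_0,G_0)(xx^T)$, with $(F_0,G_0)$ as above. Write $x=\Sigma_0^{1/2}O_0$ and $x'=\Sigma_1^{1/2}O_1$, where $O_0$, $O_1$ have orthonormal rows, and join $O_0$ to $O_1$ by a Lipschitz path $O_\alpha$ of such matrices. The arcs $((1-\alpha)\Sigma_0+\alpha\Sigma_1)^{1/2}O_\alpha$ satisfy Definition 2.1 with $\theta=1/2$.

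We collect all the constants of a problem in one integer $M\ge2$.

DEFINITION 2.3. Problem (P) is *of type $(\theta,s)$ with bound $M$* if the following hold.

(i) $(F,G)$ is $(\theta,M)$-arcwise connected on some set $S\supseteq A$.

(ii) $(F,G)$ is $(s,M)$-smooth.

(iii) The origin is a Slater point, with $b(0)\le-1/M$.

(iv) The dimensions of $X$, $Y$, $Z$ are at most $M$, and $e_Y$, $e_Z$ are the last coordinate vectors. Within its hyperplane, each of $\Lambda_C$, $\Lambda_D$ lies between the balls of radii $1/M$ and $M$ about the last coordinate vector.

Condition (iv) only normalizes the coordinates. An *algorithm* is a randomized Turing machine which is given the dimensions, $M$ and $\varepsilon$, where $1/\varepsilon$ is an integer. It may ask an oracle, for rational $x,\varphi,t$, whether $\varphi\in\Lambda_C$ and whether $\sigma_F(x,\varphi)\ge t$, and likewise for $G$. It is told nothing about $S$ or the arcs. It must return an $\varepsilon$-solution with probability at least $2/3$.

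We shall use the following form of the theorem of Dyer, Frieze and Kannan [5].

LEMMA 2.1. *Let $T\ge2$ be an integer, and let a convex body in $\mathbb R^k$, given by a membership oracle, lie between the balls of radii $1/T$ and $T$ about the origin. Its volume can be computed with relative error at most $1/T$, with probability at least $1-1/T$, in time polynomial in $k$ and $T$.*

## 3. Necessary and sufficient optimality criteria

We first show that, when $\theta>1/4$, three derivatives of a single Lagrangian decide global optimality. For $(\varphi,\psi)\in C^*\times D^*$ put

$$L(x)=\sigma_F(x,\varphi)+\sigma_G(x,\psi).$$

THEOREM 3.1. *Let $(F,G)$ be $(4,M)$-smooth and $(\theta,M)$-arcwise connected on $S\supseteq A$, where $\theta>1/4$, and let (P) have a Slater point. Let $x^*\in A\cap\operatorname{int}S$, $y^*\in F(x^*)$ and $z^*\in G(x^*)\cap(-D)$. Then $(x^*,y^*,z^*)$ is a weak minimizer of (P) if and only if there exist $\varphi\in C^*\setminus\{0\}$ and $\psi\in D^*$ such that*

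(i) *$L(x^*)=\varphi(y^*)$, $\psi(z^*)=0$ and $\nabla L(x^*)=0$;*

(ii) *$\nabla^2L(x^*)$ is positive semidefinite;*

(iii) *$\nabla^3L(x^*)[u,u,u]=0$ for all $u\in\ker\nabla^2L(x^*)$.*

*If $\theta>1/3$ then* (iii) *may be omitted, and if $\theta>1/2$ so may* (ii).

PROOF. Let $(x^*,y^*,z^*)$ be a weak minimizer. The set $(F,G)(S)+C\times D$ is convex by Definition 2.1, and it misses the open convex set $(y^*-\operatorname{int}C)\times(-\operatorname{int}D)$. Separation gives a nonzero $(\varphi,\psi)\in C^*\times D^*$ with $L\ge\varphi(y^*)$ on $S$. If $\varphi=0$, this fails at the Slater point, so $\varphi\neq0$. Moreover,

$$\varphi(y^*)\le L(x^*)\le\varphi(y^*)+\psi(z^*)\le\varphi(y^*).$$

Hence $L(x^*)=\varphi(y^*)$, $\psi(z^*)=0$, and $x^*$ is an unconstrained local minimizer of $L$. Restricting $L$ to lines through $x^*$ gives the remaining conditions.

Conversely, assume (i)–(iii). Let $E$ and $O$ be the quadratic and cubic Taylor terms of $L$ at $x^*$, and let $u_1$ be the component of $u$ orthogonal to $\ker\nabla^2L(x^*)$. There are $c_1,c_2>0$ with $E(u)\ge c_1|u_1|^2$ and, by (iii), $|O(u)|\le c_2|u_1||u|^2$. Therefore $E(u)+O(u)\ge-c_2^2|u|^4/(4c_1)$, and for some $c_3$ and all small $u$

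$$L(x^*+u)\ge L(x^*)-c_3|u|^4.\tag{2}$$

Suppose that $x\in A$, $y\in F(x)$ and $y^*-y\in\operatorname{int}C$. Then $L(x)\le\varphi(y)<\varphi(y^*)=L(x^*)$. By (1) and (2), for small $\alpha>0$,

$$-c_3M^4\alpha^{4\theta}\le L(H_{x^*,x}(\alpha))-L(x^*)\le\alpha\,(L(x)-L(x^*)).$$

Since $4\theta>1$, dividing by $\alpha$ and letting $\alpha\downarrow0$ gives a contradiction.

Without (iii), inequality (2) holds with exponent $3$, and without (ii) and (iii) it holds with exponent $2$. This gives the last assertion. $\square$

REMARK 3.1. On the epigraph of $(F,G)$ we have $\varphi(y)+\psi(z)\ge L(x)$, and under (i) equality holds at $(x^*,y^*,z^*)$. So (i) implies $\varphi(v)+\psi(w)\ge0$ for every $(u,v,w)$ in the contingent cone at that point. This is the multiplier inequality of [13, Theorems 3.1 and 4.4], whenever the epiderivatives exist. Conditions (ii) and (iii) take the place of the assumption made there that $H'_{x^*,x}(0+)$ exists. The derivation of (2) from such conditions appears in [2].

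## 4. Solvability above the threshold

We now turn from recognizing solutions to finding them. The first lemma finds descent for a cubic polynomial, at the price of searching a larger ball. The idea of using the cubic term where it outweighs the quadratic term is due to Anandkumar and Ge [2]. We need a deterministic form suited to approximate data.

LEMMA 4.1. *There is an absolute integer $c_0\geq 1$ such that the following holds with $\kappa=c_0n^2$. Given a rational polynomial $P$ on $\mathbb R^n$ of degree at most three with $P(0)=0$, one can in deterministic polynomial time either*

(a) *find $u$ with $|u|\le11\kappa$ and $P(u)\le-1/\kappa^2$, or*

(b) *conclude correctly that $P>-1$ on the closed unit ball.*

PROOF. Write $P=E+O$, where $E$ is a quadratic form and $O$ is odd. Then

$$\min\{P(u),P(-u)\}=E(u)-|O(u)|.$$

If $E+\frac12|\cdot|^2$ is not positive definite, Gaussian elimination gives a rational $v\neq0$ with $E(v)\le-|v|^2/2$. After scaling to $2\le|v|\le4$, one of $\pm v$ satisfies (a).

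Otherwise let $h$ run through $\frac12,1,2,4,\dots$ up to $2(\|E\|_1+1)$, where $\|E\|_1$ is the sum of the moduli of the coefficients of $E$. The form $Q=E+2h|\cdot|^2$ satisfies $Q\ge h|\cdot|^2$. Compute a rational $Q$-orthogonal basis $v_1,\dots,v_n$ with $h\le Q(v_i)\le4h$. Test all the points

$$u=\pm t\sum_{i\in I}k_iv_i,\qquad |I|\le3,\quad k_i\in\{0,1,2,3\},\quad t\in\{\kappa,1/\kappa\}.$$

There are polynomially many of them. Each satisfies $E(u)\le Q(u)\le108ht^2$, and hence $|u|\le11\kappa$. If none satisfies (a), report (b).

To justify this, suppose that $|u_0|\le1$ and $P(u_0)\le-1$. Put $h_0=E(u_0)+1\ge\frac12$, and consider the value of $h$ with $h_0\le h<2h_0$. Then $|O(u_0)|\ge h_0>h/2$ and $Q(u_0)\le3h$. Write $u_0=\sum\beta_iv_i$. We have $\sum\beta_i^2\le3$, so the moduli of all monomials of degrees one and three in $\beta$ sum to at most $(3n)^{1/2}+(3n)^{3/2}\le11n^2$. Hence $O$, written in the basis $(v_i)$, has a monomial whose coefficient has modulus at least $h/(22n^2)$.

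Let $I$ be the set of indices of this monomial. Take $t=\kappa$ if its degree is three and $t=1/\kappa$ if its degree is one. In both cases the polynomial $k\mapsto O(t\sum_{i\in I}k_iv_i)$ has a coefficient of modulus at least $\kappa t^2h/(22n^2)$. The maximum modulus on $\{0,1,2,3\}^3$ is a norm on the polynomials of degree at most three in three variables. So, if the absolute constant $c_0$ is large enough, some test point has $|O(u)|\ge110ht^2$. At this point

$$E(u)-|O(u)|\le-2ht^2\le-1/\kappa^2. \qquad\square$$

Next we replace (P) by a single real function, keeping both the arcs and the smoothness. We use the classical approximation of a maximum by an $L^N$ norm. It matters here that, in the definition of [13], one arc serves for all the values of $F$ and $G$.

LEMMA 4.2. *Let (P) be of type $(\theta,s)$ with bound $M$, where $s\le4$. Put $\varepsilon=1/M$ and $B=100M^5$, and let $U$ be the union of the open unit balls centred in $A$. There are a function $\Phi:U\to[1,B]$, a point $\bar x\in A$ and a number $B_1\ge B$, bounded by an absolute power of $M$, with the following properties.*

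(a) *If $\Phi(x)\le\Phi(0)$, then $x\in A$. If also $\Phi(x)\le\Phi(\bar x)+\varepsilon/2$, then $x$ is an $\varepsilon$-solution.*

(b) *$\Phi(H_{x,\bar x}(\alpha))\le(1-\alpha)\Phi(x)+\alpha\Phi(\bar x)$ for all $x\in A$ and $\alpha\in[0,1]$.*

(c) *For $x\in A$, the function $\Phi$ is $B$-Lipschitz on the open unit ball about $x$, and there is a polynomial $\Pi_x$ of degree at most three such that*
$$|\Phi(x+u)-\Pi_x(u)|\le B_1|u|^s\quad\text{for }|u|\le1/B_1 .$$

(d) *For rational $x\in U$ and an integer $T\ge2$, the value $\Phi(x)$ can be computed within $1/T$, with probability at least $1-1/T$, in time polynomial in $M$, $T$ and the bit length of $x$.*

PROOF. Put $K=48M^4$, $a^*=\inf_Aa$ and

$$\Phi_0=\max\{a,\;Kb+2M\}.$$

On $U$ we have $|a|\le M$. Also $\Phi_0(0)\le M$, and $\Phi_0(x)\le2M$ implies $x\in A$. Choose $x'\in A$ with $a(x')\le a^*+\varepsilon/8$, and let $\bar x=H_{x',0}(1/(16M^2))$. By (1), $a(\bar x)\le a^*+\varepsilon/4$ and $b(\bar x)\le-1/(16M^3)$. Thus $Kb(\bar x)+2M\le-M\le a^*$, and

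$$\Phi_0(\bar x)\le a^*+\varepsilon/4.\tag{3}$$

Let $\Lambda$ be the disjoint union of $\Lambda_C$ and $\Lambda_D$. Let $\mu$ be the probability measure which spreads mass $\frac12$ uniformly over each of them. Define

$$g_\lambda(x)=\begin{cases}\sigma_F(x,\lambda)+KM,&\lambda\in\Lambda_C,\\ K\sigma_G(x,\lambda)+2M+KM,&\lambda\in\Lambda_D.\end{cases}$$

On $U$ these functions take values in $[1,B]$, and their maximum is $\Phi_0+KM$. They are $(s,B)$-smooth on the unit balls centred in $A$. Put $\tau=\varepsilon/(8B)$, $N=(M+1)/\tau^2$ and

$$\Phi(x)=\Big(\int_\Lambda g_\lambda(x)^N\,d\mu(\lambda)\Big)^{1/N}.$$

Fix $x\in U$ and a $\lambda$ which maximizes $g_\lambda(x)$. Shrink the set $\Lambda_C$ or $\Lambda_D$ containing it towards this point by the factor $\tau$. The image has measure at least $\tau^{M+1}$. By concavity and positivity, $g_\lambda(x)$ is at least $1-\tau$ times its maximum on the image. Since $\tau^{(M+1)/N}=\tau^{\tau^2}\ge1-\tau$ and $2\tau B=\varepsilon/4$, we obtain

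$$\Phi_0+KM-\varepsilon/4\le\Phi\le\Phi_0+KM\quad\text{on }U.\tag{4}$$

If $\Phi(x)\le\Phi(0)$, then $\Phi_0(x)\le M+\varepsilon/4$, so $x\in A$. If also $\Phi(x)\le\Phi(\bar x)+\varepsilon/2$, then (3) and (4) give $a(x)\le\Phi_0(x)\le a^*+\varepsilon$. This proves (a). Each $g_\lambda$ satisfies (1), so Minkowski's inequality gives (b). It also gives the Lipschitz bound in (c).

For the rest of (c), let $g_\lambda(x)+T_\lambda(u)$ be the Taylor polynomial of $g_\lambda$ at $x$ of the degree $k\le3$ in Definition 2.2. Its error is at most $B|u|^s$. Its coefficients are limits of difference quotients, and so are measurable in $\lambda$. Put $\rho=1/(8NB)$ and

$$\widehat\Phi(u)=\Phi(x)\Big(\int_\Lambda\Big(1+\frac{T_\lambda(u)}{g_\lambda(x)}\Big)^N\frac{g_\lambda(x)^N}{\Phi(x)^N}\,d\mu(\lambda)\Big)^{1/N}.$$

For a real unit vector $v$ and complex $\zeta$ with $|\zeta|\le\rho$, we have $|T_\lambda(\zeta v)|\le2B|\zeta|\le1/(4N)$. The integral at $u=\zeta v$ is therefore within $e^{1/4}-1<1/3$ of $1$. So $\widehat\Phi(\zeta v)$ is holomorphic in $\zeta$ and bounded by $2B$. Let $\Pi_x$ be the cubic Taylor polynomial of $\widehat\Phi$ at $0$. By Cauchy's estimates,

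$$|\widehat\Phi(u)-\Pi_x(u)|\le4B(|u|/\rho)^4\quad\text{for real }u\text{ with }|u|\le\rho/2 .$$

For such $u$, the number $\widehat\Phi(u)$ is the $L^N(\mu)$ norm of $g_\lambda(x)+T_\lambda(u)$. It thus differs from $\Phi(x+u)$ by at most $B|u|^s$. Hence (c) holds with $B_1=5B\rho^{-4}$.

Finally, the set

$$\{(\lambda,w)\in\Lambda_C\times\mathbb R^N:\ |w_i|\le g_\lambda(x),\ i=1,\dots,N\}$$

is convex, because $g_\lambda(x)$ is concave in $\lambda$. It lies between known concentric balls of radii $1/M$ and $M+NB$, and the oracle decides membership in it. Its volume is $2^N\int_{\Lambda_C}g_\lambda(x)^Nd\lambda$, where a zero dimensional $\Lambda_C$ is given volume $1$. Apply Lemma 2.1 to this set, to $\Lambda_C$, and to their counterparts for $D$. This gives $\Phi(x)^N$, and hence $\Phi(x)$, with relative error at most $1/(BT)$, which proves (d). $\square$

We can now prove the main result of this section.

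THEOREM 4.1. *Fix $0<\theta\le1$ and $s\ge1$ with $\theta\min\{s,4\}>1$. There is a randomized algorithm which finds an $\varepsilon$-solution of every problem of type $(\theta,s)$ with bound $M$ in time polynomial in $M/\varepsilon$.*

PROOF. Smoothness of order $s>4$ implies smoothness of order $4$, so we may assume that $s\le4$. By increasing $M$ or decreasing $\varepsilon$, we may assume that $\varepsilon=1/M$. We use the notation of Lemmas 4.1 and 4.2 and put $R=11\kappa$. The numbers $n$, $\kappa$, $R$ and $B_1$ are bounded by absolute powers of $M$.

Let $c$ be a large absolute constant. Since $s>1/\theta$, there are integers $i\ge c$ and $j$, depending only on $\theta$ and $s$, with

$$2+(i+1)/\theta\le j\le si-c .$$

Put $r=M^{-i}$ and $\delta=M^{-j}$. Then

$$\delta\le\tfrac12\varepsilon\,(r/M)^{1/\theta},\qquad r^s\le M^{-c}\delta,\qquad Rr\le1/B_1.\tag{5}$$

The algorithm starts at $0$ and maintains a point $x\in U$ with $\Phi(x)\le\Phi(0)$. By Lemma 4.2(a), this point is feasible. We describe one step, assuming that all estimates of $\Phi$ have the requested accuracy.

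Estimate $\Phi(x+r\nu)$ within $r^4$ for all $\nu\in\mathbb N^n$ with $\sum\nu_l\le3$. Let $\widetilde P$ be the polynomial of degree at most three which takes these values at the points $\nu$. The values differ from $\Pi_x(r\nu)$ by at most $82B_1r^s$. Newton's interpolation formula has at most $(n+1)^3$ terms. Each is a finite difference of order at most three, multiplied by a polynomial bounded by $(R+2)^3$ for $|u|\le R$. Hence, by Lemma 4.2(c) and (5), for $|u|\le R$

$$|\widetilde P(u)-\Phi(x+ru)|\le\big(8\cdot82\,(n+1)^3(R+2)^3+R^4\big)B_1r^s\le\frac{\delta}{16\kappa^2},\tag{6}$$

provided that $c$ is large enough. Apply Lemma 4.1 to $P=2(\widetilde P-\widetilde P(0))/\delta$.

Suppose that alternative (b) is reported. Then the algorithm returns $x$, and we claim that $x$ is an $\varepsilon$-solution. If not, then $\Phi(x)>\Phi(\bar x)+\varepsilon/2$. The point $x'=H_{x,\bar x}((r/M)^{1/\theta})$ is within $r$ of $x$, and Lemma 4.2(b) and (5) give $\Phi(x')\le\Phi(x)-\delta$. By (6), $P((x'-x)/r)\le-1$, which contradicts (b).

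Suppose instead that a point $u$ as in alternative (a) is found. By (6),

$$\Phi(x+ru)\le\Phi(x)-\frac{3\delta}{8\kappa^2}.$$

Round $x+ru$ to the lattice of spacing $\delta/(8\kappa^2nB)$. The rounded point lies in the open unit ball about $x$, and the rounding changes $\Phi$ by at most $\delta/(8\kappa^2)$. Take it as the new $x$.

Every step except the last lowers $\Phi$ by at least $\delta/(4\kappa^2)$. Since $1\le\Phi\le B$, there are at most $4\kappa^2B/\delta$ steps, which is polynomial in $M$. The iterates are lattice points of norm at most $M$, so each step takes polynomial time. Choose $T$ in Lemma 4.2(d) larger than $r^{-4}$ and than three times the maximal number of estimates. Then all the estimates are accurate with probability at least $2/3$. The algorithm is stopped if it exceeds the resulting time bound. $\square$

REMARK 4.1. For a nonlinear program with finitely many scalar inequality constraints, $\Lambda$ can be replaced by the finite set which indexes the objective and the constraints. No volumes are then needed, and the algorithm is deterministic.

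REMARK 4.2. For $\theta=1$, the methods of [6, 7] have far better rates, and they also admit weakly convex nonsmooth data. Their hypotheses make every Karush–Kuhn–Tucker point optimal, at least where the change of variables is differentiable. Theorem 4.1 covers problems where this fails, as in Example 2.1, as well as set-valued data and general cones. The degree of its polynomial is large, and no practical efficiency is claimed.

## 5. Intractability at the threshold

In this section we show that the condition in Theorem 4.1 cannot be weakened, even for single valued data. For $f:\mathbb R^n\to\mathbb R$ with $f(0)\le1$, let $(\mathrm P_f)$ be the problem with

$$Y=Z=\mathbb R,\quad C=D=\mathbb R_+,\quad F(x)=\{f(x)\},\quad G(x)=\{f(x)-2\}.$$

Its feasible set is $\{f\le2\}$, the origin is a Slater point, and arcs which serve for $f$ also serve for $(F,G)$. The next lemma reduces the construction of arcs to that of descent paths.

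LEMMA 5.1. *Let $f:S\to\mathbb R$ attain its minimum $f^*$. Suppose that every $x\in S$ is the initial point of an arc $h_x$ in $S$ with*

$$f(h_x(\alpha))\le(1-\alpha)f(x)+\alpha f^*,\qquad0\le\alpha\le1,\tag{7}$$

*and that any two minimizers are joined by an arc of minimizers. If all these arcs are $\theta$-Hölder with constant $V$, then $f$ is $(\theta,3V)$-arcwise connected on $S$.*

PROOF. By (7), $h_x(1)$ and $h_{x'}(1)$ are minimizers. On the three thirds of $[0,1]$, let $H$ follow $h_x$, then an arc of minimizers, then $h_{x'}$ backwards. This arc is $\theta$-Hölder with constant $3V$. On the respective thirds, $f(H(\alpha))-f^*$ is at most

$$(1-3\alpha)(f(x)-f^*),\qquad0,\qquad(3\alpha-2)(f(x')-f^*).$$

Each of these is at most $(1-\alpha)(f(x)-f^*)+\alpha(f(x')-f^*)$. $\square$

The first lower bound is unconditional. It hides the descent in a cone of small solid angle, a classical device (see Nemirovsky and Yudin [15], and compare Kornowski and Shamir [12]).

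THEOREM 5.1. *Let $s\ge1$ and $\theta s\le1$. For each $n\ge2$ there is a family of problems on $\mathbb R^n$ of type $(\theta,s)$, with bound $\max\{n,M_s\}$ where $M_s$ depends only on $s$, on which any algorithm needs in the worst case at least $\frac23e^{n/8}-1$ oracle calls to find a $\frac12$-solution. This holds even if the oracle returns exact values and all derivatives of order less than $s$.*

PROOF. Fix a smooth function $\chi$ which equals $1$ on $(-\infty,\frac12]$, takes values in $[\frac14,1]$ on $[\frac12,\frac34]$, and equals $7-9t$ for $t\ge\frac34$. For a unit vector $v$ put

$$g_v(y)=1+|y|^2+|y|\,\chi(v\cdot y/|y|),\quad g_v(0)=1,\qquad f_v(x)=g_v(|x|^{s-1}x).$$

Then $g_v(y)\ge(1-|y|)^2$, and $g_v$ vanishes only at $v$. The sets $\{g_v\le2\}$ and $\{f_v\le2\}$ lie in the ball of radius $3$.

The function $f_v-1$ is a sum of two positively homogeneous functions of degrees $s$ and $2s$. Away from the origin they are smooth functions of $|x|^2$ and $v\cdot x$, so their derivatives on the unit sphere are bounded independently of $n$ and $v$. By homogeneity, $f_v$ is $(s,M_s)$-smooth on the ball of radius $4$, for some integer $M_s\ge72$.

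Let $g_v(y)\le2$. On the convex cone $\Gamma=\{y:v\cdot y\ge\frac34|y|\}$ we have $g_v(y)=1+|y|^2+7|y|-9v\cdot y$, which is convex. If $y\in\Gamma$, the segment from $y$ to $v$ therefore satisfies (7) for $g_v$, and it has length at most $4$.

If $y\notin\Gamma$, then $g_v(y)\ge1+|y|/4$, and $g_v$ is convex on each of the segments $[y,0]$ and $[0,v]$. Traverse the first in time $1-1/g_v(y)$ and the second in time $1/g_v(y)$, at constant speeds. Both speeds are at most $8$. Inequality (7) holds with equality at the three vertices, and hence holds throughout.

The map $y\mapsto|y|^{1/s-1}y$ is $1/s$-Hölder with constant $3$. It carries these paths to arcs which satisfy (7) for $f_v$. By Lemma 5.1, $f_v$ is $(1/s,72)$-arcwise connected on $\{f_v\le2\}$. So $(\mathrm P_{f_v})$ is of the required type.

Now choose $v$ uniformly at random. Fix the random bits of an algorithm which makes at most $T$ calls, and run it with the answers for $f_0(x)=1+|x|^s+|x|^{2s}$. Its queries and its output are at most $T+1$ points, which do not depend on $v$. For each $x\ne0$, the event $v\cdot x\ge|x|/2$ has probability at most $e^{-n/8}$ (see [4, Lemma 2.2]). If none of these events occurs, the run on $f_v$ is the same as on $f_0$, and its output has $f_v\ge1$. The probability of success is thus at most $(T+1)e^{-n/8}$. $\square$

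For smooth data the obstruction is computational. We use the problem ONE-IN-THREE 3SAT, which is NP-complete by Schaefer [18]. An instance is a set of triples $(i,j,l)$ of indices from $\{\pm1,\dots,\pm m\}$. A *solution* is a vector $\xi\in\{0,1\}^{2m}$ with $\xi_i+\xi_{-i}=1$ for all $i$ and $\xi_i+\xi_j+\xi_l=1$ for all the triples.

For $p\in\mathbb R^{2m}_+$ put $w(p)=\frac1m\sum_{i=1}^m(p_i+p_{-i})$ and

$$q(p)=\sum_{i=1}^mp_ip_{-i}+\sum_{i=1}^m\big(p_i+p_{-i}-w(p)\big)^2+\sum_{(i,j,l)}\big(p_i+p_j+p_l-w(p)\big)^2 .$$

The zeros of $q$ are the origin and the positive multiples of solutions. On $\Delta=\mathbb R_+^{2m}\times\mathbb R_+^{2m}\times\mathbb R$ define

$$W(p,p',t)=q(p)+q(p')+\big(w(p)+w(p')-t\big)^2,\qquad g=W+\eta\,(t^2-1)^2,$$

where $\eta=120^{-2}$. The homogeneity of $W$ will let us leave any wrong guess by way of the origin. The two copies $p$, $p'$ will connect different solutions to each other.

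LEMMA 5.2. (a) *If the instance has no solution, the origin is the only minimizer of $g$ on $\Delta$, and $g(0)=\eta$. Otherwise the minimum is $0$, and the minimizers are the points $((1-\beta)\xi,\beta\xi',1)$, where $\xi,\xi'$ are solutions and $0\le\beta\le1$.*

(b) *Every $z\in\Delta$ is the initial point of an arc in $\Delta$ which satisfies* (7) *for $g$ and is $1/2$-Hölder with constant $c\,m\sqrt{g(z)}$, where $c$ is absolute. If $z$ lies in the cube $[0,1]^{4m+1}$, then so does the arc.*

PROOF. Call a directed segment *steep* if, along it, $g$ falls by at least an absolute positive constant times $d^2/m^2$, where $d$ is the distance travelled. We shall join $z=(p,p',t)$ to a minimizer by at most three steep segments.

We begin with a rounding step. Let $\tau>0$, and suppose that

$$r^2:=q(p)+(w(p)-\tau)^2\le\tau^2/144,\qquad r\ge0.\tag{8}$$

Then $|p_i+p_{-i}-\tau|\le2r$ for each $i$, so the larger of $p_i$, $p_{-i}$ is at least $\tau/3$. The smaller is then at most $3r^2/\tau\le r$. Hence the larger is within $3r$ of $\tau$, and is at least $3\tau/4$. Let $\hat p$ be obtained by replacing the larger by $\tau$ and the smaller by $0$. For each triple,

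$$|\hat p_i+\hat p_j+\hat p_l-\tau|\le11r<\tau .$$

It follows that $\hat p/\tau$ is a solution, $q(\hat p)=0$ and $w(\hat p)=\tau$.

On passing from $p$ to $(1-\beta)p+\beta\hat p$, each squared term in $q(p)+(w(p)-\tau)^2$ is multiplied by $(1-\beta)^2$. Each product $p_ip_{-i}$ is multiplied by at most $(1-\beta)(1+\beta/3)$. Both factors are at most $1-\beta/2$. So this expression falls by at least $\beta r^2/2$, while $d^2\le18m\beta^2r^2$. Consequently, if $\tau=t-w(p')$, the segment from $(p,p',t)$ to $(\hat p,p',t)$ is steep.

*Case 1: $W(z)\ge4\eta t^2$.* For $0\le\rho\le1$,

$$g(\rho z)=\eta+\rho^2\big(W(z)-2\eta t^2\big)+\eta\rho^4t^4 ,$$

so $g(z)-g(\rho z)\ge(1-\rho)W(z)/2$. Also $|t|\le60\sqrt{W(z)}$, and therefore

$$|z|\le m\big(w(p)+w(p')\big)+|t|\le121\,m\sqrt{W(z)} .$$

Thus the segment from $z$ to $0$ is steep, and $g(z)>\eta$ unless $z=0$.

*Case 2: $W(z)<4\eta t^2$.* Here $|w(p)+w(p')-t|<|t|/60$, so $t>0$. By symmetry we may assume that $w(p')\le w(p)$. Then $\tau=t-w(p')\ge t/3$, and (8) holds. In particular, the instance has a solution. After the rounding step we have

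$$q(p)=0,\qquad w(p)>0,\qquad w(p)+w(p')=t .$$

We next reach a point with $W=0$. If $p'=0$, we are already there. If $p'\neq0$ and $q(p')\le w(p')^2/144$, apply the rounding step to $p'$ with $\tau=w(p')=t-w(p)$. Otherwise follow the segment

$$\Big(\big(1+\beta\,w(p')/w(p)\big)p,\ (1-\beta)p',\ t\Big),\qquad0\le\beta\le1 .$$

Along it $W=(1-\beta)^2q(p')$. So $g$ falls by at least $\beta w(p')^2/144$, while $d\le2m\beta w(p')$. This segment is also steep.

If there is no solution, only Case 1 occurs. This proves the first part of (a), and we have reached the minimizer. The second part of (a) follows from the description of the zeros of $q$.

Suppose then that there is a solution. In both cases we have reached a point $\rho_0z^*$, where $z^*$ is a minimizer and $\rho_0\ge0$. We have $|z^*|\le m+1$ and $g(\rho z^*)=\eta(\rho^2-1)^2$. For $\rho$ between $\rho_0$ and $1$,

$$g(\rho_0z^*)-g(\rho z^*)\ge\eta\,|\rho-\rho_0|\,(\rho+\rho_0)\,|1-\rho_0^2|\ge\tfrac12\eta\,|\rho-\rho_0|^2 .$$

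Indeed, each of $\rho+\rho_0$ and $|1-\rho_0^2|$ is at least $|\rho-\rho_0|$, and one of them is at least $\frac12$. So the segment from $\rho_0z^*$ to $z^*$ is steep.

Parametrize the resulting polygon by arc length, as $\gamma:[0,\ell]\to\Delta$. Since it has at most three segments, there is an absolute $c$ with

$$g(\gamma(d))\le g(z)-d^2/(cm)^2,\qquad0\le d\le\ell .$$

Put $h(\alpha)=\gamma\big(\min\{\ell,\,cm\sqrt{\alpha g(z)}\}\big)$. Either $h(\alpha)$ is a minimizer or $g(h(\alpha))\le(1-\alpha)g(z)$. As $g\ge0$, this gives (7), and the Hölder bound is clear. If $0\le t\le1$, all vertices of the polygon after the first lie in the unit cube. This proves (b). $\square$

THEOREM 5.2. *Let $\theta\le1/4$ and $s\ge1$. From an instance of ONE-IN-THREE 3SAT one can compute in polynomial time a rational quartic polynomial $f$ on $\mathbb R^{4m+1}$ with the following properties.*

(i) *$(\mathrm P_f)$ is of type $(\theta,s)$, with a bound polynomial in $m$.*

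(ii) *$f(0)=\eta$. The minimum of $f$ is $0$ if the instance has a solution, and is $\eta$ otherwise.*

*Hence, among problems of this type, finding an $\eta/2$-solution is NP-hard, and deciding whether a given point is optimal is coNP-hard.*

PROOF. For $x\in\mathbb R^{2m}$ let $x^2$ be the vector of squared coordinates, and put

$$f(x,x',t)=g(x^2,x'^2,t).$$

This is a quartic polynomial, and (ii) follows from Lemma 5.2(a).

On $S=\{f\le2\}$ we have $|t|\le14$ and $|x|^2+|x'|^2\le16m$. The coefficients of $f$ are bounded by a polynomial in $m$. Hence the smoothness constant of $(\mathrm P_f)$ is polynomial in $m$.

Given $(x,x',t)\in S$, take the arc of Lemma 5.2(b) which starts at $(x^2,x'^2,t)$. Replace its first $4m$ coordinates by their square roots, with the signs of the initial coordinates, taking $+$ for a zero coordinate. The new arc satisfies (7) for $f$, and so stays in $S$. Since $|\sqrt u-\sqrt{u'}|^2\le|u-u'|$ for $u,u'\ge0$, it is $1/4$-Hölder with constant $O(m)$.

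If the instance has no solution, the minimizer of $f$ is unique. Otherwise the minimizers are the points $(\xi\cos\omega,\xi'\sin\omega,1)$, where $0\le\omega\le\pi/2$ and $\xi^2$, $\xi'^2$ are solutions. Take two of them, given by $(\xi,\xi',\omega)$ and $(\zeta,\zeta',\omega')$. They are joined, by way of $(\xi,0,1)$ and $(0,\zeta',1)$, by three circular arcs of minimizers of total length at most $5\sqrt m$. By Lemma 5.1, $f$ is $(1/4,O(m))$-arcwise connected on $S$. This proves (i).

Finally, an $\eta/2$-solution has $f<\eta$ exactly when the instance has a solution, and the origin is optimal exactly when it has none. $\square$

REMARK 5.1. The passage from a quadratic on an orthant to a quartic by squaring the variables is due to Murty and Kabadi [14]. The hardness result of [2] also places a hard quartic form at a degenerate stationary point. The new feature here is that every instance, with or without a solution, is arcwise connected with the critical exponent. In particular, every feasible local minimizer is global.

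REMARK 5.2. The origin always satisfies conditions (i)–(iii) of Theorem 3.1 for $(\mathrm P_f)$, with $\varphi=1$ and $\psi=0$. Indeed, the quadratic part of $f$ is $(1-2\eta)t^2$ and its cubic part is divisible by $t$. So Theorem 3.1 fails at $\theta=1/4$. Unless NP = coNP, no other criterion whose certificates have polynomial size and can be checked in polynomial time is both necessary and sufficient there.

Combining these results gives the classification announced in the introduction.

THEOREM 5.3. *Assume that* NP $\neq$ RP, *and fix $0<\theta\le1$ and $s\ge1$. There is an algorithm which finds $\varepsilon$-solutions of all problems of type $(\theta,s)$ in time polynomial in $M/\varepsilon$ if and only if*

$$\theta\min\{s,4\}>1 .$$

PROOF. Sufficiency is Theorem 4.1. If the inequality fails, then $\theta s\le1$ or $\theta\le1/4$. In the first case Theorem 5.1 excludes such an algorithm. In the second case we could run it on the problems of Theorem 5.2, whose oracles are computable in polynomial time, and accept when its output has $f<\eta$. This would put an NP-complete problem in RP. $\square$

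As in [13, Theorem 4.4], we have assumed that the pair $(F,G)$ is arcwise connected. One might expect it to be enough that $F$ be arcwise connected along feasible arcs. Our last theorem shows that this changes the threshold, even for bound constraints.

THEOREM 5.4. *Assume that* NP $\ne$ RP, *and fix $0<\theta\le1$ and $s\ge2$. Consider real functions $f$ which are $(\theta,M)$-arcwise connected on $[0,1]^n$, where $n\le M$, and $(s,M)$-smooth on the open unit balls centred in this cube. They can be minimized over the cube within $\varepsilon$, in time polynomial in $M/\varepsilon$, if and only if $\theta>1/2$.*

PROOF. Let $\theta\le1/2$, and take the polynomial $g$ of Lemma 5.2 on the unit cube, where it is bounded by a polynomial in $m$. If the instance has a solution, any two minimizers are joined by three segments of minimizers, by way of points $(\xi,0,1)$ and $(0,\zeta',1)$ as above. By Lemmas 5.1 and 5.2, $g$ satisfies the hypotheses with $M$ polynomial in $m$, whether or not there is a solution. Minimizing it within $\eta/2$ decides the instance.

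Let $\theta>1/2$. We may assume that $s=2$ and $\varepsilon=1/M$. Choose positive integers $i,j$ with $1+(i+1)/\theta\le j\le2i-6$, and put $r=M^{-i}$ and $\delta=M^{-j}$. Start at $0$. At a point $x$ of the cube in the lattice $r\mathbb Z^n$, finite differences give a vector $v$ within $2Mr$ of $\nabla f(x)$ in each coordinate. For $u\in[-r,r]^n$ we then have

$$|f(x+u)-f(x)-v\cdot u|\le3M^2r^2\le\delta/4 .$$

Minimize $v\cdot u$ over those $u\in[-r,r]^n$ for which $x+u$ is in the cube. This is done coordinate by coordinate, and the minimum is attained at a lattice point.

If the minimum is at most $-3\delta/4$, move to $x+u$, which lowers $f$ by at least $\delta/2$. Otherwise stop. In that case $f(x)\le\min f+\varepsilon$, for if not, the arc from $x$ to a minimizer would lower $f$ by at least $\varepsilon(r/M)^{1/\theta}\ge\delta$ within distance $r$. There are at most $4M/\delta$ moves. $\square$

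## References

[1] A. A. Ahmadi and J. Zhang, 'Complexity aspects of local minima and related notions', *Adv. Math.* **397** (2022), 108119.

[2] A. Anandkumar and R. Ge, 'Efficient approaches for escaping higher order saddle points in non-convex optimization', in: *Conference on Learning Theory*, Proc. Mach. Learn. Res. 49 (2016) pp. 81–102.

[3] M. Avriel, *Nonlinear programming: analysis and methods* (Prentice-Hall, Englewood Cliffs, New Jersey, 1976).

[4] K. Ball, 'An elementary introduction to modern convex geometry', in: *Flavors of geometry*, Math. Sci. Res. Inst. Publ. 31 (Cambridge University Press, Cambridge, 1997) pp. 1–58.

[5] M. Dyer, A. Frieze and R. Kannan, 'A random polynomial-time algorithm for approximating the volume of convex bodies', *J. ACM* **38** (1991), 1–17.

[6] I. Fatkhullin, N. He and Y. Hu, 'Stochastic optimization under hidden convexity', arXiv:2401.00108.

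[7] I. Fatkhullin, N. He, G. Lan and F. Wolf, 'Global solutions to non-convex functional constrained problems with hidden convexity', arXiv:2511.10626.

[8] R. Ge, F. Huang, C. Jin and Y. Yuan, 'Escaping from saddle points: online stochastic gradient for tensor decomposition', in: *Conference on Learning Theory*, Proc. Mach. Learn. Res. 40 (2015) pp. 797–842.

[9] C. Gerth and P. Weidner, 'Nonconvex separation theorems and some applications in vector optimization', *J. Optim. Theory Appl.* **67** (1990), 297–320.

[10] A. Götz and J. Jahn, 'The Lagrange multiplier rule in set-valued optimization', *SIAM J. Optim.* **10** (1999), 331–344.

[11] J. Jahn and R. Rauh, 'Contingent epiderivatives and set-valued optimization', *Math. Methods Oper. Res.* **46** (1997), 193–211.

[12] G. Kornowski and O. Shamir, 'Oracle complexity in nonsmooth nonconvex optimization', *J. Mach. Learn. Res.* **23** (2022), no. 314.

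[13] C. S. Lalitha, J. Dutta and M. G. Govil, 'Optimality criteria in set-valued optimization', *J. Aust. Math. Soc.* **75** (2003), 221–231.

[14] K. G. Murty and S. N. Kabadi, 'Some NP-complete problems in quadratic and nonlinear programming', *Math. Programming* **39** (1987), 117–129.

[15] A. S. Nemirovsky and D. B. Yudin, *Problem complexity and method efficiency in optimization* (Wiley, New York, 1983).

[16] Yu. Nesterov and B. T. Polyak, 'Cubic regularization of Newton method and its global performance', *Math. Program.* **108** (2006), 177–205.

[17] P. H. Sach and B. D. Craven, 'Invexity in multifunction optimization', *Numer. Funct. Anal. Optim.* **12** (1991), 383–394.

[18] T. J. Schaefer, 'The complexity of satisfiability problems', in: *Proceedings of the Tenth Annual ACM Symposium on Theory of Computing* (ACM, New York, 1978) pp. 216–226.
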